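# An entropy criterion for periodic signal estimation in regenerative noise with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal from a Sobolev ball is sampled $p\ge\sqrt T$ times per period during $T$ periods. The normalized noise increments are the sum of a nondegenerate Gaussian white noise and an independent stationary regenerative sequence. The cycle length $\tau$ is aperiodic with finite mean. The behaviour inside a cycle is arbitrary, so the noise may have long memory and least squares may be inconsistent.

We determine the cycle laws for which the white-noise rate is always attainable in probability, the noise law being known. This happens if and only if the binary order of magnitude of the cycle covering a fixed instant has finite Shannon entropy. The condition $\mathbf E\,\tau\ln\ln(\tau+2)<\infty$ is sufficient, and the iterated logarithm cannot be replaced by a function of smaller order. Under this condition, and for symmetric cycles, a single procedure attains the exact Pinsker bound in probability without knowing the noise law or the smoothness. The noise level in this bound is the inverse Fisher information rate. Even with infinite entropy, the Fisher information for a shift falls short of linear growth by less than any power of the logarithm.

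**Keywords:** semi-Markov noise; long memory; Fisher information; oracle inequality; asymptotic efficiency.

## 1 Introduction

### 1.1 Motivations

We consider the regression model
$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le T,\tag{1}$$
where $S$ is an unknown 1-periodic function and $T$ is an integer. The process is observed at the times $t_i=i/p$, $0\le i\le n=pT$. The noise is
$$\xi_t=\varrho\,w_t+p^{-1/2}z_{pt},\qquad \varrho>0,\tag{2}$$
where $w$ is a Brownian motion and $z$ is an independent process with regenerative increments, for example a semi-Markov impulse process.

Pinsker (1980) found the exact minimax risk for white noise. Konev and Pergamenshchikov (2012, 2015) treated non-Gaussian Ornstein–Uhlenbeck noise, whose dependence decays geometrically. Barbu, Beltaief and Pergamenshchikov (2019, 2022) introduced semi-Markov noise in order to model dependence that lasts. However, their theorems require renewal times with an exponential moment and uncorrelated jumps. Their lower bound comes from the Gaussian member of the noise family.

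This leaves a basic question open: **how much semi-Markov memory can the noise have before the accuracy of estimation deteriorates?**

For Gaussian long memory the rate does deteriorate (Hall and Hart, 1990), and M-estimators of location do no better than the mean (Beran, 1991). Renewal noise with infinite-variance cycles can have the same covariance decay (Taqqu and Levy, 1986). One might therefore expect the threshold to be $\mathbf E\tau^2<\infty$. We show that it lies only just above $\mathbf E\tau<\infty$, and we identify it exactly.

In (2) the process $z$ runs on the sampling clock. In Barbu et al. (2022) it is not accelerated. The acceleration preserves their variance proxy and lets the impulses affect a fixed proportion of the increments.

### 1.2 Methods

The following heuristic explains the result. Suppose that cycles of length about $2^\ell$ occupy a fraction $\pi_\ell$ of the time. Each can hide a drift of order $\sqrt{\ln(1/\pi_\ell)}$ standard deviations, at a cost of order $\pi_\ell\ln(1/\pi_\ell)$ in information. At a single scale, this is the known price of a sparse Gaussian mean (Donoho et al., 1992). Summed over the scales, it is an entropy.

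For the upper bound we clip partial sums at every node of a dyadic tree. For the converse we construct a noise in which each long cycle is a slightly shifted imitation of a string of shorter cycles.

Several ingredients come from earlier work.

- Iterated robust summaries appear in the remedian of Rousseeuw and Bassett (1990).
- Our treatment of many directions at once follows the median-of-means method (Lugosi and Mendelson, 2019).
- Our last step is linear aggregation (Nemirovski, 2000).
- The existence of the information rate rests on conditional ergodicity, which van Handel (2009) established for hidden Markov models. We give a direct proof of the case we need.
- For independent errors, Fisher information enters Pinsker's bound in Golubev (1991) and Efromovich (1996). Adaptation to an unknown symmetric law goes back to Stone (1975).

### 1.3 Main contributions of this paper

Fix an aperiodic cycle law with finite mean, and let $p\ge\sqrt T$.

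1. The white-noise rate is attainable in probability for every known noise with this cycle law if and only if $\sum_\ell\pi_\ell\ln(1/\pi_\ell)<\infty$. Otherwise an arbitrarily small bounded perturbation of white noise destroys the rate (Theorem 4).
2. For symmetric cycles with $\mathbf E\tau\ln\ln(\tau+2)<\infty$, one procedure is exactly efficient in probability at each individual noise law. It uses neither that law nor the smoothness of $S$ (Theorems 1–3).
3. With a finite mean alone, $n$ observations carry Fisher information $n(\ln n)^{-o(1)}$ about a shift (Theorem 5).

No moments of the impulse sizes are needed. The results are asymptotic for a fixed noise law, and the procedure is not computationally efficient. We do not cover cycles of infinite mean or dependence between different cycles.

### 1.4 Organization of the paper

Section 2 gives the conditions and Section 3 an example. Section 4 constructs the procedure, and Section 5 states the results. Section 6 develops the tools, and Section 7 contains the proofs. Two auxiliary facts are in the Appendix.

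## 2 Main conditions

We work with the normalized increments
$$Y_i=\sqrt p\,(y_{t_i}-y_{t_{i-1}})=\sqrt p\int_{t_{i-1}}^{t_i}S(t)\,dt+\varepsilon_i,\qquad \varepsilon_i=\varrho g_i+\eta_i.$$
Here $\eta_i=z_i-z_{i-1}$. The variables $g_i$ are i.i.d. $N(0,1)$ and independent of the pair $(\mathcal R,\eta)$ described next.

**C₁)** There is a stationary renewal set $\mathcal R\subset\mathbb Z$ whose spacing $\tau$ has an aperiodic law $F=(f_t)_{t\ge1}$ with finite mean $\bar\tau$. A *cycle* is an integer interval $(x,x']$ between consecutive points of $\mathcal R$. Given $\mathcal R$, the restrictions of $\eta$ to the cycles are independent, with laws depending only on the cycle lengths.

**C₂)** These laws are invariant under a change of sign of the whole cycle.

Let $\mathcal Q(F)$ be the family of noise laws satisfying C₁, and $\mathcal Q_s(F)$ the subfamily that also satisfies C₂. The noise law does not depend on $T$, and $\mathcal R$ is not observed.

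Condition C₁ covers functions of stationary ergodic aperiodic Markov or semi-Markov chains on countable state spaces. The cycles are then the excursions from a fixed state. Increments of an independent Lévy process may be added.

We use two standard consequences of C₁ (see Lindvall, 1992). First,
$$\rho_t:=\mathbf P(t\in\mathcal R\mid 0\in\mathcal R)\to1/\bar\tau .$$
Second, $(\mathcal R,\eta,g)$ is absolutely regular. That is, the total variation distance between the joint law of its restrictions to $(-\infty,0]$ and $[j,\infty)$ and the product of their laws tends to zero as $j\to\infty$.

Call $\ell(t)=\lfloor\log_2t\rfloor$ the *level* of $t$, and put
$$\pi_\ell=\frac{\mathbf E\,\tau\mathbf 1_{\{\ell(\tau)=\ell\}}}{\bar\tau},\qquad \mathcal H(F)=\sum_{\ell\ge0}\pi_\ell\ln\frac1{\pi_\ell}.\tag{3}$$
Thus $\mathcal H(F)$ is the entropy of the level of the cycle that covers a fixed site.

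A positive sequence $q=(q_\ell)_{\ell\ge0}$ is *admissible* if $\sum q_\ell\le e^{-1}$ and $q_{\ell+1}\le2q_\ell$. Our procedure depends on the choice of such a sequence.

**H₁)** The frequency satisfies $p=p_T\ge\sqrt T$.

**H₂)** $\sum_\ell\pi_\ell\ln(1/q_\ell)<\infty$.

**Remark 1.** Condition H₂ holds for some admissible $q$ if and only if $\mathcal H(F)<\infty$. One direction is Gibbs' inequality. For the other, take
$$q_\ell=\frac1{12}\Big(2^{-\ell}+\sum_{j\ge\ell}2^{\ell-j}\pi_j\Big).$$
For the universal choice $q^*_\ell=\frac12(\ell+2)^{-2}$, condition H₂ is equivalent to
$$\mathbf E\,\tau\ln\ln(\tau+2)<\infty.\tag{4}$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L_2[0,1]$. The trigonometric basis is $(\phi_j)_{j\ge1}$, where $\phi_j$ has frequency $[j/2]$. For an integer $k\ge1$ and $r>0$, let
$$W_{k,r}=\Big\{S\in C^k_{per}[0,1]:\ \sum_{i=0}^k\|S^{(i)}\|^2\le r\Big\}.$$

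Finally, $J_n$ denotes the Fisher information about $\theta$ in $(\theta+\varepsilon_i)_{i\le n}$. With $\Gamma_n=g_1+\dots+g_n$ and $\varepsilon_1^n=(\varepsilon_1,\dots,\varepsilon_n)$, we have
$$J_n=\mathbf E\psi_n^2,\qquad \psi_n=\varrho^{-1}\mathbf E(\Gamma_n\mid\varepsilon_1^n).$$

## 3 Heavy-tailed pulse processes

Let $\mathbf P(\tau>t)\sim ct^{-a}$ with $1<a<2$. On each cycle let $\eta$ be constant, equal to an independent $N(0,1)$ amplitude. Conditions C₁, C₂ and (4) hold. The covariances decay like $t^{1-a}$, and $n^{-1/a}\sum_{i\le n}\eta_i$ has a nondegenerate stable limit (Taqqu and Levy, 1986).

Take $p=T$ and $a<4/3$. The least squares estimator $y_T/T$ of $\int_0^1S$ then has an error of order $T^{2/a-3/2}$, which tends to infinity. So weighted least squares estimators with unit weight on the constant term are inconsistent. Theorem 3 nevertheless gives the full white-noise rate.

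**Remark 2.** This example also shows why the loss must be controlled in probability. With probability of order $n^{1-a}$, one cycle covers the whole sample. Given this event, the data laws for $S\equiv0$ and $S\equiv\sqrt r$ are within total variation distance $\sqrt{r/p}$. Every estimator therefore has maximal expected loss at least of order $T^{2-2a}$, which is larger than $T^{-2k/(2k+1)}$.

The borderline lies much further out. Suppose that
$$\mathbf P(\tau>t)\sim \frac{c}{t\,\ln t\,(\ln\ln t)^{a}}.$$
Then $\pi_\ell\asymp\ell^{-1}(\ln\ell)^{-a}$. The mean is finite exactly when $a>1$, and the entropy is finite exactly when $a>2$.

## 4 Model selection

Fix an admissible $q$. Put
$$A_\ell=\sqrt{200\ln(1/q_\ell)},\qquad \chi_c(x)=\max(-c,\min(x,c)).$$
Note that $A_\ell\ge14$ and $A_\ell\to\infty$.

**Nested clipping.** Fix an integer $m\ge9$ and finitely supported weights $(u_b)_{b\ge1}$ with $\sum u_b^2\le1$. Write $\mu(I)=\sum_{b\in I}u_b^2$.

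A *node* is a dyadic interval $I=\{(i-1)2^j+1,\dots,i2^j\}$. For a leaf, set $c_{\{b\}}=|u_b|$ and $Z_{\{b\}}(x)=u_b\chi_1(x_b)$. For a node with $j\ge1$ and children $I',I''$, set
$$c_I=A_{\ell(m)+j}\sqrt{\mu(I)},\qquad \Sigma_I=Z_{I'}+Z_{I''},\qquad Z_I=\chi_{c_I}(\Sigma_I).$$
The values $Z_{\{1,\dots,2^j\}}(x)$ are eventually constant in $j$. Denote their final value by $\mathcal N_u(x)$.

**Tunings.** A *block* consists of $m$ consecutive sites. Its *core* is obtained by deleting $\lfloor\sqrt m\rfloor$ sites at each end.

A *tuning* $(m,\Phi,B,K)$ consists of integers $m\ge9$, $B\ge1$, $K\ge100$ and a function $\Phi$ of the observations in a core. The function $\Phi$ is odd and Lipschitz in the maximum norm. It is also equivariant: adding $\theta$ to every coordinate adds $\theta$ to $\Phi$.

We use a countable family of tunings, with
$$\Phi(y)=y_1+\varphi(y_2-y_1,y_3-y_1,\dots).$$
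In each dimension, $\varphi$ runs over the odd parts of a countable set of Lipschitz functions. This set contains zero and is uniformly dense in the compactly supported continuous functions. Under a symmetric law, every measurable odd equivariant function is a limit in probability of such $\Phi$.

**Fitting a subspace.** Take a tuning, a data segment of $T'$ periods, a space $V$ of trigonometric polynomials, and an integer $d\ge\max(1,\dim V)$ with $(K+1)d\le T'$. Let $\mathcal U$ be a $1/2$-net of the unit sphere of $V$ with at most $5^d$ points.

The fit proceeds in stages $s=1,4,16,\dots,s_*$, continuing as long as
$$G_s:=\lfloor T'/((K+1)s)\rfloor\ge d.$$
Put $\sigma_s=B/\sqrt{Ks}$. The definition of $s_*$ gives
$$B^2d/T'\le\sigma_{s_*}^2\le5B^2d/T'.\tag{5}$$

At stage $s$, form $G_s$ consecutive pieces. Each is a *gap* of $s$ periods followed by a *group* of $Ks$ periods. Divide each group, from its start, into $N=\lfloor Ksp/m\rfloor$ blocks. For a periodic function $v$, let $\bar v_b$ be its mean over $((b-1)m/p,\,bm/p]$.

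For $u\in\mathcal U$, $v\in V$ and $b\le N$, define
$$u_b=\sqrt{\frac m{pKs}}\;\bar u_b,\qquad x_b^{(a)}(v)=\frac{\sqrt m}B\Big(\Phi(Y^{(a,b)})-\frac{\bar v_b}{\sqrt p}\Big),$$
where $Y^{(a,b)}$ denotes the data in the core of block $b$ of group $a$. Jensen's inequality gives $\sum u_b^2\le1$. Set
$$M_s(u,v)=\frac1{G_s}\sum_{a=1}^{G_s}\chi_2\big(\mathcal N_u(x^{(a)}(v))\big).$$

Start from $v_1=0$. Let $v_{4s}$ minimize $\max_{u\in\mathcal U}|M_s(u,v)|$ over the ball $\{v\in V:\|v-v_s\|\le\sigma_s/2\}$. All choices are made measurably. The *fit* is $v_{4s_*}$, or zero if $V=\{0\}$.

**The procedure.** Put $\kappa=\lceil\ln T\rceil$, $T_2=\lfloor T/\kappa\rfloor$ and $T_1=T-T_2-1$. Enumerate once and for all the triples $\alpha$ consisting of an integer $k\ge1$, a rational $c>0$ and a tuning.

For each $\alpha$, put $D=\lfloor cT^{1/(2k+1)}\rfloor$. Fit the trigonometric polynomials of degree at most $D$ to the first $T_1$ periods, with $d=2D+1$. Multiply the Fourier coefficients of the fit by the Pinsker weights
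$$\lambda(j)=\big(1-([j/2]/D)^k\big)_+,$$
and call the result $\widehat S_\alpha$. Put $\widehat S_\alpha=0$ if this is undefined or if $D>T^{2/5}$.

Let $V_*$ be the span of the first $\kappa$ candidates. The estimator $\widehat S_*$ is the fit of $V_*$ to the last $T_2$ periods, with
$$m=B=d=\kappa,\qquad K=100,\qquad \Phi(y)=y_1.\tag{6}$$
It is defined for all large $T$. Apart from $T$ and $p$, it depends only on the data and on $q$.

## 5 Main results

### 5.1 Oracle inequality

**Theorem 1.** *Let $Q\in\mathcal Q_s(F)$, and assume H₁ and H₂. For all $r,\delta>0$,*
$$\sup_{S\in W_{1,r}}\mathbf P_{Q,S}\Big(\|\widehat S_*-S\|^2>(1+\delta)\min_{v\in V_*}\|v-S\|^2+\frac{6\kappa^4}T\Big)\longrightarrow0.$$

### 5.2 Asymptotic efficiency

**Proposition 1.** *For every $Q\in\mathcal Q(F)$, the limit $\mathcal J(Q)=\lim J_n/n$ exists and belongs to $[0,\varrho^{-2}]$.*

Pinsker's bound at noise level $v$ is
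$$\mathsf R_T(v)=((2k+1)r)^{1/(2k+1)}\Big(\frac{k\,v}{\pi(k+1)T}\Big)^{2k/(2k+1)}.$$

**Theorem 2.** *Let $Q\in\mathcal Q(F)$ and assume H₁. If $0<v<1/\mathcal J(Q)$, where $1/0=\infty$, then*
$$\inf_{\widetilde S}\sup_{S\in W_{k,r}}\mathbf P_{Q,S}\big(\|\widetilde S-S\|^2\ge\mathsf R_T(v)\big)\longrightarrow1.$$
*The infimum includes randomized estimators that know $Q$, $k$ and $r$.*

**Theorem 3.** *Let $Q\in\mathcal Q_s(F)$, and assume H₁ and H₂. Then $\mathcal J(Q)>0$. For all $k$, $r$ and $v>1/\mathcal J(Q)$,*
$$\sup_{S\in W_{k,r}}\mathbf P_{Q,S}\big(\|\widehat S_*-S\|^2\ge\mathsf R_T(v)\big)\longrightarrow0.$$
*In particular, the single procedure with $q=q^*$ is efficient at every noise law satisfying C₁, C₂ and (4).*

**Remark 3.** For square integrable noise, the Cramér–Rao inequality gives
$$1/\mathcal J(Q)\le\liminf n^{-1}\operatorname{Var}(\varepsilon_1+\dots+\varepsilon_n).$$
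The right side corresponds to the variance proxy of the least squares theory. The inequality is already strict for i.i.d. non-Gaussian noise. In the first example of Section 3, the right side is infinite and the left side is finite.

### 5.3 The entropy criterion

**Theorem 4.** *Let $F$ be aperiodic with finite mean. Assume H₁, and fix $k$ and $r$. The following statements are equivalent.*

1. *$\mathcal H(F)<\infty$.*
2. *$\mathcal J(Q)>0$ for every $Q\in\mathcal Q(F)$.*
3. *For every $Q\in\mathcal Q(F)$ there is an estimator, possibly randomized and depending on $Q$, with $\|\widetilde S-S\|^2=O_{\mathbf P}(T^{-2k/(2k+1)})$ uniformly on $W_{k,r}$.*

*If $\mathcal H(F)=\infty$, then for every $\delta>0$ statements 2 and 3 fail for some $Q\in\mathcal Q_s(F)$ with $\varrho=1$ and $|\eta_i|\le\delta$.*

**Corollary 1.** *Condition (4) implies statements 1–3. For every nonnegative function $h(t)=o(\ln\ln t)$, they fail for some aperiodic $F$ with $\mathbf E\,\tau(1+h(\tau))<\infty$.*

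When the entropy is infinite, the loss of information is still very small.

**Theorem 5.** *For every $Q\in\mathcal Q(F)$ and $\delta>0$, we have $J_n\ge n(\ln n)^{-\delta}$ for all large $n$.*

## 6 Stochastic calculus for regenerative noise

### 6.1 Nested clipping

Consider the blocks $((b-1)m,bm]$. Let $e_b$ be a fixed odd measurable function of the noise in the core of block $b$.

Call a block *good* if every cycle meeting its core lies inside the block, and *bad* otherwise. Put
$$\widetilde e_b=\chi_1(e_b)\mathbf 1_{\{b\text{ good}\}},\qquad L_u=\sum_bu_b\widetilde e_b,\qquad \omega=\mathbf E\chi_1^2(e_1).$$
Under C₂, the variables $\widetilde e_b$ are independent and symmetric given $\mathcal R$. In particular, $\mathbf EL_u^2\le\omega$.

**Lemma 1.** *Assume C₁, C₂ and H₂. There is a sequence $\gamma_m\to0$, depending only on $F$ and $q$, such that for $1\le R\le\frac12\min_{\ell>\ell(m)}A_\ell$,*
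$$\mathbf E\sup_h\Big|\mathcal N_u(e+h)-\sum_bu_bh_b-L_u\Big|\le R\Big(\gamma_m+\sqrt{\mathbf P(|e_1|>1/2)}\Big).$$
*The supremum is over all $h$ with $\sum h_b^2\le R^2$ and $\max|h_b|\le1/2$.*

**Proof.** *Step 1: perturbations.* Call $b$ *safe* if $|\Sigma_I(e)|\le c_I/2$ for every non-leaf node $I\ni b$.

Suppose the leaf values change by amounts $\Delta_b$ such that $\sum_{b\in I}|\Delta_b|\le c_I/2$ for every non-leaf node. The difference quotients of $\chi_c$ lie in $[0,1]$. By induction up the tree, $\mathcal N_u$ changes by
$$\sum_bw_b\Delta_b,\qquad\text{where }0\le w_b\le1,\text{ and }w_b=1\text{ for safe }b.\tag{7}$$
This applies to the perturbation $h$, because $\sum_I|u_bh_b|\le R\sqrt{\mu(I)}$. Hence
$$\Big|\mathcal N_u(e+h)-\mathcal N_u(e)-\sum u_bh_b\Big|\le R\,\mu\{b:\ b\text{ is unsafe or }|e_b|>1/2\}^{1/2}.\tag{8}$$

*Step 2: the influence of a cycle.* Condition on $\mathcal R$. Call a cycle *crossing* if it is not contained in one block. We use two kinds of independent variables:

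- for each block, its *inner variable*, which is the noise on all cycles contained in it;
- for each crossing cycle, the noise on that cycle.

A node is *covered* if all its blocks lie in one crossing cycle. To each maximal covered node $I'$, lying in a cycle of length $t$, assign the mass
$$\big(t/(m|I'|)\big)^{1/2}c_{I'}^2 .$$
Let $\nu(I)$ be the total mass of the maximal covered nodes contained in $I$.

Fix a non-leaf node $I$ that is not covered. Within $I$, a crossing cycle consists of maximal covered nodes, at most two of each size, and parts of at most two further blocks. Changing the noise on this cycle changes $\Sigma_I$ by at most $2\sum c_{I'}+2\sum|u_b|$. The second sum runs over those further blocks that are bad.

Within one cycle, $\sum(m|I'|/t)^{1/2}\le 2/(1-2^{-1/2})<7$. Also, a block meets at most two crossing cycles. By Cauchy–Schwarz, the squared influences of all crossing cycles therefore sum to at most
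$$56\,\nu(I)+32\,\mu\{b\in I:\ b\text{ bad}\}.\tag{9}$$
The squared influences of the inner variables sum to at most $4\mu(I)$.

*Step 3: the entropy bound.* A given node with $L$ sites is a maximal covered node in a cycle of length $t\ge L$ with probability at most $Lf_t/\bar\tau$. Indeed, the cycle does not cover the parent, which leaves $L$ positions for one of its endpoints.

Admissibility gives $A_\ell^2\le A_{\ell'}^2+200(\ell'-\ell)$ for $\ell\le\ell'$. Summing over the nodes, we obtain
$$\mathbf E\nu(\mathbb N)\le\sqrt2\sum_{\ell(m)\le\ell\le\ell'}2^{(\ell-\ell')/2}A_\ell^2\,\pi_{\ell'}\le C\sum_{\ell'\ge\ell(m)}\pi_{\ell'}A_{\ell'}^2.\tag{10}$$
By H₂, this tends to zero as $m\to\infty$.

*Step 4: most leaves are safe.* By symmetry, $\Sigma_I$ has conditional mean zero. Suppose $I$ has size $2^j$, is not covered, and satisfies $\nu(I)\le\mu(I)$. Then the squared influences sum to at most $92\mu(I)$. McDiarmid's inequality (Appendix A.1) gives
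$$\mathbf P(|\Sigma_I|>c_I/2\mid\mathcal R)\le2\exp(-A_{\ell(m)+j}^2/184)\le2q_{\ell(m)+j}.$$

Any two nodes are nested or disjoint. So the union of the nodes with $\nu(I)>\mu(I)$ has $\mu$-measure at most $\nu(\mathbb N)$. A good block has no covered ancestor. Therefore
$$\mathbf E\mu\{\text{bad or unsafe}\}\le\mathbf P(\text{block 1 is bad})+\mathbf E\nu(\mathbb N)+2\sum_{\ell>\ell(m)}q_\ell.\tag{11}$$
A block with a renewal in both margins is good, so the right side tends to zero.

*Step 5: linearity.* Apply the Efron–Stein inequality to $\mathcal N_u(e)-L_u$, which is centred given $\mathcal R$. Resampling the inner variable of block $b$ changes this difference by at most $2|u_b|$. By (7), it does not change it at all if $b$ is good and safe. Crossing cycles do not affect $L_u$. Applying (9) to a sufficiently large node, we get
$$\mathbf E(\mathcal N_u(e)-L_u)^2\le18\,\mathbf E\mu\{\text{bad or unsafe}\}+28\,\mathbf E\nu(\mathbb N).$$
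Together with (8), (10) and (11), this proves the lemma. ∎

### 6.2 Linearization of the fit

From now on, $e_b$ is $\sqrt m/B$ times the value of $\Phi$ on the noise in the core of block $b$. Let $\Pi$ be the orthogonal projection onto $V$.

Call a group *open* if the gap before it contains a renewal. The quantity $L_u^{(a)}$ for group $a$ extends linearly to all $u\in V$. Define $\Xi_s\in V$ by
$$(u,\Xi_s)=\frac{\sigma_s}{G_s}\sum_{a\text{ open}}L_u^{(a)}.$$
Conditional independence gives
$$\mathbf E(u,\Xi_s)^2\le\sigma_s^2\,\omega\,\|u\|^2/G_s.\tag{12}$$
Put $C_0=1+\ln(15\bar\tau)$.

**Proposition 2.** *Assume C₁, C₂, H₁ and H₂. Consider fits with $T'\le T$, $d\to\infty$, and nonrandom spaces $V$ of degree at most $T^{2/5}$. Suppose that $K$ is fixed and*
$$B\ge4\sqrt{Kr},\qquad m=O(\ln T),\qquad m\operatorname{Lip}(\Phi)/B=O(1).$$
*Let $R\ge1$ and $\Theta\ge128C_0$ be constants such that, for large $T$,*
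$$2(R+2)\le\min_{\ell>\ell(m)}A_\ell,\qquad (R+2)\Big(\gamma_m+\sqrt{\mathbf P(|e_1|>1/2)}\Big)\le e^{-8\Theta}.\tag{13}$$
*Suppose also that either $\omega\to0$, or the tuning is fixed and $\omega<1/\Theta$.*

*Then the following holds with probability at least $1-400\omega-o(1)$, uniformly in $V$. For every $S\in W_{1,r}$ and every stage $s$ with $\|S-\Pi S\|\le R\sigma_s$,*
$$\|v_{4s}-\Pi S-\Xi_s\|\le\frac{8C_0}\Theta\,\sigma_s,\qquad \|v_{4s}-\Pi S\|\le\frac{\sigma_s}8.\tag{14}$$

**Proof.** *Step 1: discretization.* Consider such a stage, and let $v\in V$ satisfy $\|v-\Pi S\|\le3\sigma_s/4$. By equivariance, $x_b(v)=e_b+h_b$, where
$$h_b=B^{-1}\sqrt{m/p}\,\big(\overline{(S-v)}_b+o_b\big).$$
Here $|o_b|$ is at most $\operatorname{Lip}(\Phi)$ times the oscillation of $S$ on the block.

Since $Ks\le T/d\le p^2/d$, the contribution of the $o_b$ to the Euclidean norm of $h$ is at most
$$B^{-1}\operatorname{Lip}(\Phi)\,\frac mp\sqrt{Ks}\,\|S'\|=O(d^{-1/2}).$$
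For large $T$ this gives $\sum h_b^2\le(R+2)^2$. Also $\|S-v\|\le\sigma_1\le B/10$, so $\max|h_b|\le\|S-v\|/B+o(1)\le1/2$.

A unit vector $u\in V$ satisfies $\|u'\|\le2\pi T^{2/5}$ and $\|u\|_\infty^2\le3T^{2/5}$. Moreover, $mT^{2/5}/p\to0$. Replacing $u$ by its block means and deleting the incomplete last block therefore causes a relative $L_2$ error $o(1)$ on a group. Hence, uniformly,
$$\sum_bu_bh_b=(u,\Pi S-v)/\sigma_s+o(1),\qquad \max_bu_b^2=o(1).\tag{15}$$

*Step 2: one group.* Define
$$\Delta(u)=\sup_h\Big|\chi_2(\mathcal N_u(e+h))-\sum u_bh_b-L_u\Big|,$$
where $\sum h_b^2\le(R+2)^2$, $\max|h_b|\le1/2$ and $|\sum u_bh_b|\le1$. By Lemma 1 and (13),
$$\Delta(u)\le\Delta'+(|L_u|-1)_+,\qquad\text{with }0\le\Delta'\le4,\quad \mathbf E\Delta'\le e^{-8\Theta}.$$
Thus $\mathbf Ee^{2\Theta\Delta'}\le2$.

Put $\Omega_u=\sum u_b^2\widetilde e_b^2\le1$. Given $\mathcal R$ and the moduli $|\widetilde e_b|$, the variable $L_u$ is a sum with independent random signs. Therefore
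$$\mathbf Ee^{2\Theta(|L_u|-1)_+}\le1+2\,\mathbf Ee^{2\Theta^2\Omega_u-2\Theta}\le3+2e^{2\Theta^2}\mathbf P(\Omega_u>1/\Theta).$$

The last probability tends to zero uniformly. If $\omega\to0$, this follows from Markov's inequality. For a fixed tuning, use $\Omega_u\le\sum u_b^2\chi_1^2(e_b)$. This sum has mean at most $\omega$, and its variance tends to zero by mixing and (15).

By Cauchy–Schwarz, $\mathbf Ee^{\Theta\Delta(u)}\le3$ for large $T$.

*Step 3: all groups, directions and stages.* Condition on the first renewal $x$ in a gap and on everything before it. The process after $x$ then has the law $\mathbf P(\,\cdot\mid x\in\mathcal R)\le\bar\tau\,\mathbf P$. Applying this to one group at a time, from last to first, gives
$$\mathbf E\exp\Big(\Theta\sum_{a\text{ open}}\Delta^{(a)}(u)\Big)\le(3\bar\tau)^{G_s}.$$
Recall that $|\mathcal U|\le5^{G_s}$. Outside an event of probability at most $\sum_se^{-G_s}\le2e^{-d}$, we therefore have
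$$G_s^{-1}\sum_{a\text{ open}}\Delta^{(a)}(u)\le C_0/\Theta\qquad\text{for all }s\text{ and all }u\in\mathcal U.$$

At every stage, the fraction of groups that are not open is at most $2(K+1)$ times the fraction of periods without a renewal. The latter fraction does not depend on $s$, and its mean tends to zero because $p\to\infty$. Each group that is not open contributes a discrepancy of at most 3.

Thus, with probability tending to one,
$$\big|M_s(u,v)-(u,\Pi S+\Xi_s-v)/\sigma_s\big|\le2C_0/\Theta\tag{16}$$
simultaneously for all $u\in\mathcal U$ and all $S,s,v$ as in Step 1.

Finally, $\sum_sd/G_s\le4/3$. By (12) and Markov's inequality, $\|\Xi_s\|\le\sigma_s/16$ for all $s$, except with probability at most $400\omega$.

*Step 4: induction.* The bound $\|v_s-\Pi S\|\le\sigma_s/4$ holds for $s=1$. Suppose it holds at stage $s$. Then every feasible $v$ is covered by Step 1, and $\Pi S+\Xi_s$ is feasible. Comparing $v_{4s}$ with this point in (16) gives
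$$\max_{u\in\mathcal U}|(u,\Pi S+\Xi_s-v_{4s})|\le4C_0\sigma_s/\Theta.$$
The net property yields the first bound in (14), and the second follows. Since $\sigma_s/8=\sigma_{4s}/4$, the induction continues. ∎

### 6.3 The information rate

**Proof of Proposition 1.** By scaling, assume $\varrho=1$. Write $\varepsilon$ for the entire two-sided noise sequence.

If $x\in\mathcal R$, let $X_x$ be a fixed symbol. Otherwise let $X_x$ record the cycle straddling $x$, its position relative to $x$, and the values of $\eta$ on it. Given $(X_{bm})_{b\in\mathbb Z}$, the blocks are independent, and the law of each depends only on the two adjacent states. Put
$$\psi_m^+=\mathbf E(\Gamma_m\mid\varepsilon_1^m,X_0,X_m)=\mathbf E(\Gamma_m\mid\varepsilon,(X_{bm})_b),\qquad J_m^+=\mathbf E(\psi_m^+)^2.$$

Revealing an intermediate state splits this score into two conditionally independent centred terms. Hence $J_{m+m'}^+\le J_m^++J_{m'}^+$, and $J_m^+/m$ converges to a limit in $[0,1]$. It remains to prove
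$$J_m^+-J_m=o(m).\tag{17}$$

*Two posterior copies meet.* Let $(\mathcal R',\eta')$ be a conditionally independent copy of $(\mathcal R,\eta)$ given $\varepsilon$. Primes will denote quantities computed from this copy. We use two facts.

(a) Given $\varepsilon$, and given that some fixed points are renewals, the hidden variables in the intervals cut out by these points are independent.

(b) Suppose $x<y<x'$ and $\rho_{y-x}\rho_{x'-y}>0$. Given $\varepsilon$ and $x,x'\in\mathcal R$, the probability that $y\in\mathcal R$ is positive. This holds because Gaussian likelihoods are positive.

In particular, $\mathbf P(0\in\mathcal R\mid\varepsilon)>0$ almost surely.

Suppose that $\mathcal R\cap\mathcal R'$ is empty with positive probability. Then, for some $x<y<x'$ as in (b), the event
$$\{x,x'\in\mathcal R,\ \ y\in\mathcal R',\ \ \mathcal R\cap\mathcal R'\subset(x,x')\}$$
has positive probability. It does not involve $\mathcal R\cap(x,x')$. By (a) and (b), it still has positive probability after we also require $y\in\mathcal R$.

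But a stationary random subset of $\mathbb Z$ cannot be finite and nonempty with positive probability. So $\mathcal R\cap\mathcal R'$ is almost surely nonempty. By stationarity, it is unbounded in both directions.

*The boundary states are negligible.* Let $\bar\psi_m=\mathbf E(\Gamma_m\mid\varepsilon)$. Then
$$\mathbf E(\psi_m^+-\bar\psi_m)^2=\tfrac12\,\mathbf E(\Gamma_m-\Gamma_m')(\psi_m^+-\psi_m^{+\prime}).$$
Fix $j$, and let $E$ be the event that there are common renewals in both $[0,j]$ and $[m-j,m]$.

On $E$, exchange the two copies between the first and last common renewals in $[0,m]$. By (a), this preserves the joint law. It leaves $\psi_m^+$ and $\psi_m^{+\prime}$ unchanged, and it reverses the sign of the part of $\Gamma_m-\Gamma'_m$ between those renewals. That part therefore contributes zero.

By Hölder's inequality and Gaussian fourth moments, the rest is at most $Cj\sqrt m+Cm\,\mathbf P(E^c)^{1/2}$. Letting $m\to\infty$ and then $j\to\infty$ gives
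$$\mathbf E(\psi_m^+-\bar\psi_m)^2=o(m).\tag{18}$$

*The outside observations are negligible.* Now exchange the copies to the right of their first common renewal in $[0,m]$. This shows that the conditional covariance of $\mathbf 1_{\{0\in\mathcal R\}}$ and $\mathbf 1_{\{m\in\mathcal R\}}$ given $\varepsilon$ is bounded in modulus by $\mathbf P(\mathcal R\cap\mathcal R'\cap[0,m]=\emptyset\mid\varepsilon)$. This bound tends to zero. Hence $\mathbf P(0,m\in\mathcal R\mid\varepsilon)$ is asymptotically bounded away from zero in probability.

On $\{0,m\in\mathcal R\}$, the variable $\psi_m^+$ equals a function $\psi_m^0$ of $\varepsilon_1^m$ alone. By (18),
$$\mathbf E\big[(\psi_m^0-\bar\psi_m)^2\,\mathbf P(0,m\in\mathcal R\mid\varepsilon)\big]=o(m).$$
So $(\psi_m^0-\bar\psi_m)/\sqrt m\to0$ in probability.

We also have $\mathbf E\bar\psi_m^4\le3m^2$. Truncating $\psi_m^0$ at $C\sqrt m$ and then letting $C\to\infty$ shows that $\bar\psi_m$ is within $o(\sqrt m)$ in $L_2$ of a function of $\varepsilon_1^m$. The best such function is $\psi_m$. With (18), this proves (17). ∎

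### 6.4 Estimation of a shift

**Lemma 2.** *Assume C₁, C₂ and H₂. Then $\mathcal J=\mathcal J(Q)>0$. Moreover, there are measurable odd equivariant functions $\Phi_n$ such that $\sqrt n\,\Phi_n(\varepsilon_1^n)$ converges in law to $N(0,1/\mathcal J)$.*

**Proof.** Assume $\varrho=1$.

*A preliminary estimator.* Let $n\ge4m$, $N=\lfloor n/m\rfloor$, and $u_b=N^{-1/2}$ for $b\le N$. Let $i_b$ be the first site in the core of block $b$. For $y\in\mathbb R^n$, the function
$$\theta\mapsto\mathcal N_u\big(((y_{i_b}-\theta)/m)_b\big)$$
is continuous and nonincreasing, and it changes sign. The midpoint $\bar\theta(y)$ of its zero set is odd and equivariant.

Apply Lemma 1 with $e_b=\varepsilon_{i_b}/m$, $h_b=\pm N^{-1/2}$ and $R=1$. Since $\mathbf EL_u^2\le\omega\to0$, we get
$$\sup_{n\ge4m}\mathbf P\big(|\bar\theta(\varepsilon_1^n)|>2m^{3/2}/\sqrt n\big)\to0\qquad\text{as }m\to\infty.\tag{19}$$

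Fix $m$ for which this probability is below $1/4$. A shift by $\theta=5m^{3/2}/\sqrt n$ then moves the law of $\varepsilon_1^n$ by at least $1/2$ in total variation. That distance is at most $\theta\sqrt{J_n}/2$. Hence $\mathcal J\ge1/(25m^3)$.

*One-step correction.* Choose $j=j_n$ subintervals of $\{1,\dots,n\}$, of length $n_0=\lfloor n/j\rfloor-\lfloor\sqrt n\rfloor$, separated by $\lfloor\sqrt n\rfloor$ sites. Let $j\to\infty$ so slowly that $jn_0/n\to1$ and the noise vectors on them are within $o(1)$ of independence in total variation. Use $m=\lfloor j^{1/9}\rfloor$ in $\bar\theta$, and put
$$\Phi_n(y)=\bar\theta+\frac1{jJ_{n_0}}\sum_{a=1}^j\psi_{n_0}(y^{(a)}-\bar\theta),$$
where $y^{(a)}$ is the restriction of $y$ to the $a$-th subinterval. This function is odd and equivariant.

On one subinterval, write $\bar\Gamma=\Gamma_{n_0}/\sqrt{n_0}$ and
$$\zeta(h):=n_0^{-1/2}\psi_{n_0}\big(\varepsilon_1^{n_0}+h/\sqrt{n_0}\big)=h-\partial_h\ln\mathbf E\big(e^{-h\bar\Gamma}\mid\varepsilon_1^{n_0}\big).$$
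This formula gives three facts.

- The variable $\zeta(0)$ is centred, with variance $J_{n_0}/n_0$ and fourth moment at most 3.
- The derivative $\zeta'(0)=1-\operatorname{Var}(\bar\Gamma\mid\varepsilon_1^{n_0})$ has mean $J_{n_0}/n_0$ and bounded variance.
- The variable $\sup_{|h|\le1}|\zeta''(h)|$ is at most $8\,\mathbf E(|\bar\Gamma|^3e^{|\bar\Gamma|}\mid\varepsilon_1^{n_0})\,\mathbf E(e^{|\bar\Gamma|}\mid\varepsilon_1^{n_0})$, so it has bounded mean.

By (19), $h=-\sqrt{n_0}\,\bar\theta=O_{\mathbf P}(j^{-1/3})$. Taylor's formula yields
$$\sqrt{jn_0}\,\Phi_n=\frac{n_0}{J_{n_0}}\,\frac1{\sqrt j}\sum_a\zeta_a(0)+O_{\mathbf P}\big(|h|+\sqrt j\,h^2\big).$$
Lyapunov's central limit theorem completes the proof. ∎

## 7 Proofs

We use the elementary identity
$$\min_{D>0}\Big\{\frac r{(2\pi D)^{2k}}+\frac{4k^2Dv}{(k+1)(2k+1)T}\Big\}=\frac{2kD_vv}{(k+1)T}=\mathsf R_T(v),\tag{20}$$
where the minimizer is given by
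$$D_v^{2k+1}=\frac{(k+1)(2k+1)\,rT}{2k(2\pi)^{2k}v}.$$

### 7.1 Proof of Theorem 1

The two data segments are separated by $p\to\infty$ sites. Up to $o(1)$ in total variation, uniformly in $S$, we may treat them as independent. Condition on the first segment, so that $V_*$ is fixed.

For the tuning (6), we have $m\to\infty$, and $e_1$ has the law of $\varepsilon_1/\sqrt\kappa$. Proposition 2 therefore applies with any fixed $R\ge1$, with $\Theta=128C_0$, and with $\omega\to0$.

Let $s$ be the last stage with $\|S-\Pi S\|\le R\sigma_s$. The first stage always qualifies. All later stages together move the iterate by at most $\sigma_s/2$. By (14), $\|\widehat S_*-\Pi S\|\le\sigma_s$.

Either $s=s_*$, or $\sigma_s<2\|S-\Pi S\|/R$. By (5) and Pythagoras' theorem, with probability tending to one,
$$\|\widehat S_*-S\|^2\le(1+4/R^2)\|S-\Pi S\|^2+5\kappa^3/T_2.$$
Choose $R$ with $4/R^2\le\delta$. ∎

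### 7.2 Proof of Theorem 2

By scaling, assume $\varrho=1$. By (17), we can fix $m$ with $J_m^+/m<1/v$. Let $D=D_v$, and fix a small $\delta>0$.

*The prior.* Put $S=T^{-1/2}\sum\vartheta_j\phi_j$, summing over $\delta D\le[j/2]\le(1-\delta)D$. The $\vartheta_j$ are independent centred Gaussian variables with variances
$$s_j^2=v\big((D/[j/2])^k-1\big).$$
These variances are bounded and bounded away from zero. The squared Sobolev norm of $S$ converges in probability to
$$r\,\frac{(k+1)(2k+1)}k\int_\delta^{1-\delta}(x^k-x^{2k})\,dx<r.$$
Thus $S\in W_{k,r}$ with probability tending to one.

Let $\mathbf W$ be the diagonal matrix with entries
$$w_j=(s_j^{-2}+v^{-1})^{-1}=v\big(1-([j/2]/D)^k\big).$$
By (20), $\operatorname{tr}\mathbf W\ge(1-5\delta)\,T\,\mathsf R_T(v)$ for large $T$.

*The posterior score.* The data are $Y=U\vartheta+\varepsilon_1^n$, where $U_{ij}$ is $n^{-1/2}$ times the mean of $\phi_j$ on $(t_{i-1},t_i]$. The operator norm of $U$ is at most one. The posterior density $\varpi$ satisfies
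$$\Psi:=-\nabla\ln\varpi(\vartheta)=(\vartheta_j/s_j^2)_j-U^\top\widehat g,\qquad \widehat g=\mathbf E(g_1^n\mid\varepsilon_1^n).$$
We claim that
$$\mathbf P\big(|\mathbf W\Psi|^2\le\operatorname{tr}\mathbf W\big)\to1.\tag{21}$$

Let $g^+=\mathbf E(g_1^n\mid\varepsilon,(X_{bm})_b)$ and $M=U\mathbf W^2U^\top$. Given the states, the blocks of $g^+$ are independent and centred, with covariance at most the identity. So the terms of $g^{+\top}Mg^+$ that involve different blocks have a sum with second moment at most $2\operatorname{tr}M^2=O(D)$.

Since $D/p\to0$, pairing sines with cosines gives $M_{ii'}=(1+o(1))\,n^{-1}\operatorname{tr}\mathbf W^2$, uniformly for $|i-i'|\le m$. The ergodic theorem now yields
$$|\mathbf WU^\top g^+|^2/\operatorname{tr}\mathbf W^2\to J_m^+/m\quad\text{in }L_1.$$
By conditional Jensen,
$$|\mathbf WU^\top\widehat g|^2\le(J_m^+/m+o_{\mathbf P}(1))\operatorname{tr}\mathbf W^2.$$
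The vectors $\vartheta$ and $\widehat g$ are independent, so
$$|\mathbf W\Psi|^2\le\sum_jw_j^2\big(s_j^{-2}+J_m^+/m\big)+o_{\mathbf P}(D).$$
The sum is smaller than $\operatorname{tr}\mathbf W$ by an amount of order $D$. This proves (21).

*A dilation argument.* Let $\widetilde\vartheta$ be any estimator. If it is randomized, condition on its auxiliary randomness. Put $x=a\mathbf W(\vartheta-\widetilde\vartheta)$, where $a>0$ is a small constant. A change of variables gives
$$\mathbf E\,\frac{\varpi(\vartheta+x)}{\varpi(\vartheta)}=\det(I+a\mathbf W)^{-1}\le\exp\big(-(a-Ca^2)\operatorname{tr}\mathbf W\big).$$

The noise density $\mathsf f$ is a mixture of translates of the standard Gaussian density, so $\ln\mathsf f(y)+|y|^2/2$ is convex. Consequently,
$$\varpi(\vartheta+x)/\varpi(\vartheta)\ge\exp(-\Psi^\top x-C|x|^2).$$

Consider the event on which $|\mathbf W\Psi|^2\le\operatorname{tr}\mathbf W$ and $|\vartheta-\widetilde\vartheta|^2\le(1-\delta)\operatorname{tr}\mathbf W$. On it, $\Psi^\top x\le a(1-\delta/2)\operatorname{tr}\mathbf W$. By Markov's inequality, its probability is at most
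$$\exp\big(-(a\delta/2-Ca^2)\operatorname{tr}\mathbf W\big),$$
which tends to zero for small $a$.

By (21) and Bessel's inequality, every estimator has loss at least $(1-6\delta)\mathsf R_T(v)$ with Bayesian probability tending to one, uniformly over estimators. Apply this with a slightly larger $v$ and a small $\delta$ to obtain the theorem. ∎

### 7.3 Proof of Theorem 3

Lemma 2 gives $\mathcal J>0$. By Theorem 1, it suffices to prove the following. For every $v>1/\mathcal J$ and $\delta>0$, some fixed candidate $\alpha$ satisfies
$$\limsup_{T\to\infty}\sup_{S\in W_{k,r}}\mathbf P\big(\|\widehat S_\alpha-S\|^2\ge\mathsf R_T(v)\big)\le\delta.\tag{22}$$

*Choice of the candidate.* Fix $v'\in(1/\mathcal J,v)$, and $K\ge100$ with $(1+1/K)/\mathcal J<v'$. Use the true $k$ and a rational $c$ close to $D_{v'}T^{-1/(2k+1)}$. Take $B$ large, and put $R=1$ and $\Theta=B^{3/2}$.

By Lemma 2, there are functions $\Phi$ in our countable family for which $Be_1$ converges in law to $N(0,1/\mathcal J)$ as $m\to\infty$. Along this sequence,
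$$\limsup B^2\omega\le1/\mathcal J,\qquad \limsup\mathbf P(|e_1|>1/2)\le2e^{-\mathcal JB^2/8}.$$
For all large $B$, we can therefore fix $m$ and $\Phi$ so that Proposition 2 applies and $(1+1/K)B^2\omega<v'$.

For large $B$, (5) also gives $\|S-\Pi S\|\le\sqrt r\,(2\pi D)^{-k}\le\sigma_{s_*}$. So (14) holds at the last stage.

Write $\Xi,\sigma,G$ for the quantities at that stage, and $\Lambda$ for multiplication by the Pinsker weights. Except with probability $O(B^{-2})+o(1)$,
$$\|\widehat S_\alpha-S\|\le\|(\Lambda S-S)+\Lambda\Xi\|+CB^{-1/2}\sqrt{D/T},\tag{23}$$
where $C$ does not depend on $B$.

*The main term.* The squared bias is at most $r(2\pi D)^{-2k}$. Since $G\ge d\to\infty$ and $T_1/T\to1$,
$$\sigma^2/G=(1+o(1))(1+1/K)B^2/T.$$
By (12), the cross term is $O_{\mathbf P}(D^{-k}T^{-1/2})=o_{\mathbf P}(D/T)$, uniformly in $S$.

The variable $\|\Lambda\Xi\|^2$ is a quadratic form in the variables $\widetilde e_b^{(a)}\mathbf 1_{\{a\text{ open}\}}$. Given $\mathcal R$, these are independent, centred and bounded by one. The matrix of the form has rank at most $d$ and norm at most $\sigma^2/G$. Its off-diagonal part is therefore $O_{\mathbf P}(\sqrt D/T)$.

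The function $\sum_j\lambda^2(j)\phi_j^2$ is constant. By Jensen's inequality, the diagonal part is at most
$$\frac{\sigma^2}G\,\sum_j\lambda^2(j)\cdot\frac1{GN}\sum_{a,b}\chi_1^2\big(e_b^{(a)}\big).$$
The last average tends to $\omega$ in $L_1$, by the ergodic theorem in each group. Also
$$\sum_j\lambda^2(j)\sim\frac{4k^2D}{(k+1)(2k+1)}.$$

Thus the square of the first term in (23) is at most the expression in braces in (20), with $v'$ in place of $v$, plus $o_{\mathbf P}(D/T)$. Taking $c$ sufficiently close to its optimal value, and then $B$ sufficiently large, gives (22). ∎

### 7.4 Proof of Theorem 4

**Finite entropy is sufficient.** Let $Q\in\mathcal Q(F)$. Simulate an independent copy $\varepsilon'$ of the noise and replace $Y_i$ by $Y_i-\varepsilon_i'$. By Lemma 3 in the Appendix, the new noise satisfies C₁ and C₂, and its cycle law has finite entropy. Remark 1 and Theorem 3 give statement 3. Subtracting independent noise cannot increase Fisher information, so statement 2 follows as well.

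**Finite entropy is necessary.** Suppose $\mathcal H(F)=\infty$. We construct a symmetric noise with $\varrho=1$, $|\eta_i|\le\delta$ and $\mathcal J=0$. By Theorem 2, statement 3 then fails too.

*Step 1: construction.* Put
$$\lambda_\ell=\min\big(\tfrac12\ln(1/\pi_\ell),\ \ell\big),\qquad a_t=\sqrt{\lambda_{\ell(t)}/t}.$$
The levels with $\pi_\ell<e^{-2\ell}$ contribute a finite amount to $\mathcal H(F)$. Hence $\sum\pi_\ell\lambda_\ell=\infty$.

Let $E_{x,t}$ be the event that $x,x+t\in\mathcal R$ and all cycles between these points have length at most $t/2$. Put $\rho'_t=\mathbf P(E_{0,t}\mid0\in\mathcal R)$. Then
$$0\le\rho_t-\rho_t'\le t\,\mathbf P(\tau>t/2)\to0.$$
Choose $t_*$ such that $\rho_t'\ge1/(2\bar\tau)$ for $t\ge t_*$, and $\sum_{\ell\ge\ell(t_*)}\sqrt{\ell2^{-\ell}}\le\delta$.

Define the noise on a cycle of length $t$ by induction on $t$.

- If $t<t_*$, let $\eta$ vanish on the cycle.
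- If $t\ge t_*$, draw a vector with the law of $(\eta_1,\dots,\eta_t)$ given $E_{0,t}$. Add the same number $\pm a_t$ to all its coordinates, with an independent fair sign.

The conditional law in the second case involves only cycles of length at most $t/2$, so the definition is legitimate. By induction, C₂ holds. Each level contributes at most one shift at a given site, so $|\eta_i|\le\delta$.

*Step 2: variables invisible in the data.* Let $\varsigma_{x,t}$ be the sign attached to $(x,x+t]$ if this interval is a cycle, and zero otherwise. Put $\Gamma_{x,t}=\sum_{x<i\le x+t}g_i$ and $w_t=f_t/\rho_t'$.

Given that $(x,x+t]$ is a cycle with sign $\pm$, the law of $\varepsilon$ is its law given $E_{x,t}$, shifted by $\pm a_t$ on that interval. The Gaussian change-of-measure formula therefore shows that
$$U_{x,t}=\varsigma_{x,t}-w_t\mathbf 1_{E_{x,t}}\,e^{-ta_t^2/2}\sinh(a_t\Gamma_{x,t})$$
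satisfies $\mathbf E(U_{x,t}\mid\varepsilon)=0$.

Fix $t_*\le t_0<t_1$, and put
$$U=\sum_{t=t_0}^{t_1}\sum_{x=0}^{n-t}ta_tU_{x,t},\qquad \alpha=\frac1{\bar\tau}\sum_{t=t_0}^{t_1}tf_t\lambda_{\ell(t)}.$$
For fixed $t_0$, we have $\alpha\to\infty$ as $t_1\to\infty$. Since $\psi_n=\mathbf E(\Gamma_n+U/\alpha\mid\varepsilon_1^n)$,
$$J_n\le\mathbf E(\Gamma_n+U/\alpha)^2.\tag{24}$$

Write $U=U_1-U_2-U_3$. Here $U_1$ collects the signs, $U_2$ collects the linear terms $a_t\Gamma_{x,t}$ of $e^{-ta_t^2/2}\sinh(a_t\Gamma_{x,t})$, and $U_3$ is the remainder. The signs are independent given $\mathcal R$, so $\mathbf EU_1^2\le n\alpha$.

*Step 3: the linear part cancels $\Gamma_n$.* We have $U_2=\sum_i\alpha_ig_i$, where the coefficients are bounded and depend only on $\mathcal R$. For $t_1\le i\le n-t_1$, the ratio $\alpha_i/\alpha$ is a convex combination, over $t\in[t_0,t_1]$, of the variables
$$V_t=\frac{\bar\tau}{t\rho_t'}\sum_{x=i-t}^{i-1}\mathbf 1_{E_{x,t}}.$$
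They have mean one. By the renewal theorem,
$$\mathbf EV_t^2\le\frac{\bar\tau}{(t\rho_t')^2}\sum_{x,x'=i-t}^{i-1}\rho_{|x-x'|}^2\,\rho_{t-|x-x'|}\longrightarrow1.$$
Hence $\operatorname{Var}V_t\to0$, and
$$\limsup_n\,n^{-1}\mathbf E(\Gamma_n-U_2/\alpha)^2\le\sup_{t\ge t_0}\operatorname{Var}V_t.$$

*Step 4: the remainder is uniformly bounded.* Consider two intervals of lengths $t\le t'$ and levels $\ell\le\ell'$. The corresponding Gaussian remainders have covariance $\sinh z-z\in[0,z^3e^z]$. Here $z$ is $a_ta_{t'}$ times the length of the overlap, so
$$z\le\sqrt{\lambda_\ell\lambda_{\ell'}\,t/t'}.$$

There are at most $2nt'$ overlapping pairs with these lengths. Bound the indicators by one, and use $w_t\le2\bar\tau f_t$. These pairs then contribute at most
$$Cn\,(tf_t)(t'f_{t'})\,\frac t{t'}\,(\lambda_\ell\lambda_{\ell'})^2e^{(\lambda_\ell+\lambda_{\ell'})/2}$$
to $\mathbf EU_3^2$.

Put $y_\ell=\pi_\ell\lambda_\ell^2e^{\lambda_\ell/2}$. Since $\lambda_\ell\le\frac12\ln(1/\pi_\ell)$, we have $y_\ell^2\le C\pi_\ell$. Therefore
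$$\mathbf EU_3^2\le Cn\sum_{\ell\le\ell'}2^{\ell-\ell'}y_\ell y_{\ell'}\le Cn\sum_\ell y_\ell^2\le Cn,$$
with constants independent of $t_0$ and $t_1$.

Substituting the three bounds into (24) gives
$$\sqrt{\mathcal J}\le\sup_{t\ge t_0}\sqrt{\operatorname{Var}V_t}+\alpha^{-1/2}+C/\alpha.$$
Let $t_1\to\infty$ and then $t_0\to\infty$. We obtain $\mathcal J=0$. ∎

### 7.5 Proof of Corollary 1

The first assertion follows from Remark 1.

For the second, choose disjoint ranges of levels $[L_i,2L_i)$, $i\ge2$. Take $L_i$ so large that $\ln L_i\ge2^i$ and $h(2^\ell)\le2^{-i}\ln L_i$ throughout the range. Put $\pi_\ell=1/(L_i\ln L_i)$ on the $i$-th range, and assign the remaining mass to $\ell=0$.

Let $F$ be supported on powers of two, with $f_{2^\ell}$ proportional to $2^{-\ell}\pi_\ell$. Then $F$ is aperiodic, its mean is finite, and $\sum\pi_\ell h(2^\ell)<\infty$. Each range contributes at least one to $\mathcal H(F)$. ∎

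### 7.6 Proof of Theorem 5

By the first part of Lemma 3, we may assume C₂. In this proof, put
$$q_\ell=\sum_{j\ge0}2^{-|\ell-j|}\big(\pi_j+(j+1)^{-2}\big),\qquad \lambda_\ell=10+\ln(1/q_\ell),$$
$$v_\ell=1+2400\,\bar\tau\sum_{j<\ell}\pi_j\lambda_jv_j,\qquad c_\ell^2=600\,v_\ell\lambda_\ell2^\ell.$$
The sequence $q$ is summable, and its consecutive terms differ by a factor of at most two. Moreover,
$$8\le\lambda_\ell\le10+2\ln(\ell+1),\qquad c_{\ell+1}^2\ge\tfrac74c_\ell^2.$$
For $0\le d\le\ell$ we also have
$$2^\ell\,\mathbf P(\tau\ge2^{\ell-d})\le\bar\tau\,4^dq_\ell.\tag{25}$$

Apply nested clipping to the single observations $\varepsilon_i/B$, with threshold $c_\ell$ at nodes of size $2^\ell$, including the leaves. A cycle of level $j<\ell$ has influence at most $4\sum_{i\le j}c_i\le17c_j$ on the sum $\Sigma_I$ at such a node.

Fix a node $I$ of large level $\ell$. Let $d$ be the least integer with $(7/4)^d\ge6000\lambda_\ell^2$, so that $2^d\le C\lambda_\ell^3$. Call a cycle *short* if its level $j$ is at most $\ell-d$. For a short cycle,
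$$c_j^2\le M:=v_\ell2^\ell/(10\lambda_\ell).$$
Each of the following events has probability at most $Cq_\ell$.

1. *The node is not inside a cycle, but meets a cycle of level at least $\ell-13$.* That cycle has an endpoint in $I$, so (25) applies.
2. *The node meets two cycles that are not short.* The first ends in $I$ and the second starts there. By the renewal property and (25), the probability is at most $(\bar\tau4^dq_\ell)^2\le Cq_\ell$.
3. *The sum of the $c_j^2$ over the short cycles meeting $I$ exceeds $v_\ell2^\ell$.* Apart from the first cycle, this sum is dominated by a sum of $2^\ell$ i.i.d. variables in $[0,M]$, each with mean at most $v_\ell/4$. The exponential Markov inequality with parameter $1/M$ gives the bound $e^{1-5\lambda_\ell}$.

Suppose that $I$ is not inside a cycle and that none of these events occurs. Replace the noise on the one possible non-short cycle by zero. This changes $\Sigma_I$ by at most $17c_{\ell-13}<c_\ell/2$. Given $\mathcal R$, McDiarmid's inequality shows that the modified sum has modulus at least $c_\ell/2$ with probability at most $2e^{-\lambda_\ell}$. Thus, uniformly in $B$,
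$$\mathbf P(I\text{ is not inside a cycle and }|\Sigma_I|\ge c_\ell)\le Cq_\ell.$$

Consider the event that a given site lies in a cycle of length at least $2^{\ell_0}$, or has an ancestor of level at least $\ell_0$ that reaches its threshold. Choose $\ell_0$ so that this event has probability at most $1/4$. Then choose $B$ so large that a threshold of lower level is reached with probability at most $1/4$.

For $n=2^\ell$, the root value $Z$ is a nondecreasing Lipschitz function of $\varepsilon_1^n$, and $|Z|\le c_\ell$. Each of its partial derivatives equals $1/B$ with probability at least $1/2$. Gaussian integration by parts gives
$$\frac n{2B}\le\mathbf E\sum_{i\le n}\partial_iZ=\mathbf EZ\psi_n\le c_\ell\sqrt{J_n}.$$
Hence $J_n\ge n/(2400B^2v_\ell\lambda_\ell)$.

Finally, since $\pi$ is summable,
$$\ln v_\ell\le C\sum_{j<\ell}\pi_j\lambda_j=o(\ln\ell).$$
This proves the theorem along the powers of two. The general case follows because $J_n$ is nondecreasing. ∎

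## Appendix

### A.1 Two concentration inequalities

Let $f$ be a bounded function of finitely many independent variables. If changing the $i$-th variable changes $f$ by at most $c_i$, McDiarmid's inequality states that
$$\mathbf P(|f-\mathbf Ef|\ge x)\le2\exp\Big(-2x^2\big/\sum c_i^2\Big).$$
If $f^{(i)}$ is obtained by independently resampling the $i$-th variable, the Efron–Stein inequality states that
$$\operatorname{Var}f\le\tfrac12\sum_i\mathbf E(f-f^{(i)})^2.$$
Both can be found in Boucheron, Lugosi and Massart (2013).

### A.2 Symmetrization

**Lemma 3.** *The difference of two independent noises with law $Q\in\mathcal Q(F)$ satisfies C₁ and C₂, with renewal set $\mathcal R\cap\mathcal R'$. If $\mathcal H(F)<\infty$, its cycle law also has finite entropy (3).*

**Proof.** The intersection has renewal sequence $\rho_t^2$, so it is aperiodic with mean spacing $\bar\tau^2$. Exchanging the two copies on a common cycle proves C₂.

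Let $y_0$ be the first positive point of $\mathcal R$. Let $y_1$ be the first point of $\mathcal R'$ at or after $y_0$, let $y_2$ be the first point of $\mathcal R$ at or after $y_1$, and so on. This sequence stops at the first positive common renewal $y_*$. Put $o_0=y_0$ and $o_i=y_i-y_{i-1}$.

From $i=1$ on, $(o_i)$ is a Markov chain absorbed at zero. From state $t$, it is absorbed at the next step with probability $\rho_t$. This probability is at least $1/(2\bar\tau)$ outside a finite set of states. Absorption is also possible from each of the remaining states, because both renewal sets can hit a given distant point. Hence the number of nonzero steps has finite mean.

By the renewal property, $\mathbf P(o_i=t\mid o_0,\dots,o_{i-1})\le\mathbf P(\tau\ge t)$ for $t\ge1$. So the conditional probability of a step of level $\ell$ is at most $\bar\tau\sum_{j\ge\ell}2^{\ell-j}\pi_j$.

Take an admissible $q$ satisfying H₂. Since $\ln(1/q_\ell)\le\ln(1/q_j)+j-\ell$ for $j\ge\ell$, we get
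$$\mathbf E\sum_{i:\,o_i>0}\ln\big(1/q_{\ell(o_i)}\big)<\infty.$$
The weights $\prod q_{\ell_i}$ have total mass less than one over all nonempty finite strings $(\ell_i)$. By Gibbs' inequality, the string of levels of the nonzero steps has finite entropy.

This string determines $y_*=\sum o_i$ within a factor of two, so $\ell(y_*)$ has finite entropy. By time reversal, so does $\ell(1-x_*)$, where $x_*$ is the last nonpositive common renewal. These two levels leave at most two possibilities for $\ell(y_*-x_*)$, which is the level of the common cycle covering site 1. ∎
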